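# One Ellipsoid Suffices: A Short Proof of Watermark Consistency through Volume Comparison

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shallow Diffuse, a watermarking method of Li, Zhang and Qu, perturbs a diffusion model at a timestep where the denoiser has a low-rank Jacobian. Its main theorem says that a random watermark barely changes the predicted image. The original proof rests on Lévy's concentration lemma and three auxiliary lemmas. In this paper, we prove the theorem, with its stated constants and for every rank, by comparing two volumes. The bad watermark directions span a sector of the unit ball, and this sector lies in an ellipsoid whose semi-axes have mean less than one. The inequality of arithmetic and geometric means finishes the proof. Unlike the usual elementary treatments of random projections, the argument needs no Gaussian variables, densities or moment generating functions. We also derive the companion detectability bound, and show that it needs an inversion condition which the original proof uses implicitly.

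## 1 Introduction

A watermark for generated images has two tasks: (a) *consistency*, meaning that the image is almost unchanged, and (b) *detectability*, meaning that the mark can be recovered. Shallow Diffuse [LZQ24] pursues both by adding the mark at an intermediate step of the sampler. At that step the denoiser responds to only $r$ of the $d$ available directions, so most of a random mark falls in the null space of its Jacobian.

The consistency theorem [LZQ24, Theorem 1] makes this quantitative. It is the main result of that analysis, and the detectability bound is deduced from it. Its proof invokes concentration of measure for arbitrary Lipschitz functions on the sphere. One could replace that tool by a tail bound for random projections, and the simplest existing proof of such a bound that we know is that of Dasgupta and Gupta [DG03]. This route still passes to Gaussian coordinates, computes a moment generating function and optimizes a Chernoff bound. Appendix A reviews these and other approaches.

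We show that these steps can all be dropped. Our starting point is the estimate for spherical caps in [Bal97, Tko12], where the cone over a cap is enclosed in a small ball. Our bad set is symmetric about the origin, so no ball of radius less than one contains it. An ellipsoid of small volume does.

**Our contributions.**

- **Simplicity.** The complete proof of consistency (Appendix B.1) consists of one algebraic identity and the AM–GM inequality. It cites no concentration result and computes no expectation.
- **Full strength.** We recover the original statement under the original assumption. The argument also replaces its deviation term, of order $(\log(2r)/d)^{1/4}$, by one of order $(\log(2r)/d)^{1/2}$. The underlying tail inequality is classical, and what we contribute is the proof.
- **Detectability.** We obtain the second guarantee of [LZQ24] with the inversion error of the unmarked sample made explicit. An example shows that this term cannot be omitted in general.

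## 2 Preliminaries

We first fix notation for the sampler, and then list the facts about volume that we use. Throughout, $\|\cdot\|$ is the Euclidean norm for vectors and the operator norm for matrices.

### 2.1 DDIM and Its Inversion

Let $f_t:\mathbb R^d\to\mathbb R^d$ be the *posterior mean predictor* (PMP), which estimates the clean image from the noisy sample $x_t$. We write $J_t=\nabla f_t(x_t)$ and $r_t=\operatorname{rank}J_t$. A watermark of strength $\lambda>0$ and direction $\Delta x\in\mathbb S^{d-1}$ replaces $x_t$ by
$$x_t^{\mathcal W}=x_t+\lambda\Delta x .$$
The sample $x_t$ is fixed, and only $\Delta x$ is random.

The remaining notation is needed only for detectability. For noise parameters $0<\alpha_t<\alpha_{t-1}<1$, put
$$g(x,y)=\frac{\sqrt{1-y}\sqrt x-\sqrt{1-x}\sqrt y}{\sqrt{1-x}},\qquad \rho=\sqrt{\frac{1-\alpha_{t-1}}{1-\alpha_t}},$$
$$a=-g(\alpha_t,\alpha_{t-1})=\sqrt{\alpha_{t-1}}-\rho\sqrt{\alpha_t}>0,\qquad b=g(\alpha_{t-1},\alpha_t)=a/\rho .$$
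One step of DDIM [SME21], and one step of its inversion as used in [LZQ24], are
$$\mathtt{DDIM}(x)=\rho x+af_t(x),\qquad \mathtt{DDIMInv}(y)=\rho^{-1}y-bf_{t-1}(y).\tag{1}$$
We set $x_{t-1}=\mathtt{DDIM}(x_t)$.

### 2.2 Sectors and Ellipsoids

Let $B$ be the unit ball of $\mathbb R^d$.

- **Probability is volume.** The uniform measure of a Borel set $A\subseteq\mathbb S^{d-1}$ is the volume of the sector $\{su:0\le s\le1,\ u\in A\}$ divided by $\operatorname{vol}B$. This is one of the standard definitions of that measure.
- **Volume is a product.** For an ellipsoid $E$, the ratio $\operatorname{vol}E/\operatorname{vol}B$ is the product of the $d$ semi-axes. By AM–GM, it is at most the $d$-th power of their mean.

## 3 Concentration by Volume Comparison

This section explains where the ellipsoid comes from. The proof in Appendix B.1 does not depend on it.

Split a unit vector as $(v,w)$, where $w$ is its component in the null space of $J_t$, and let $p=r_t/d$. A typical direction has $(\|v\|,\|w\|)$ close to $(\sqrt p,\sqrt{1-p})$. Given a threshold $q\in(p,1)$, the bad directions begin at $(\sqrt q,\sqrt{1-q})$. The diagonal map that carries the first pair to the second is
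$$(v,w)\longmapsto\Big(\sqrt{\tfrac qp}\;v,\ \sqrt{\tfrac{1-q}{1-p}}\;w\Big).$$
Our ellipsoid is the image of $B$ under this map. The stretching in $v$ lets it cover every bad direction, and the shrinking in $w$ more than pays for the added volume.

## 4 Theoretical Justification

We now state the guarantees. The hypothesis is Assumption 1 of [LZQ24].

**Assumption 1.** At every timestep $t$, the PMP satisfies:

- **Linearity:** $f_t(x_t+\lambda u)=f_t(x_t)+\lambda J_tu$ for all $\lambda\in\mathbb R$ and $u\in\mathbb S^{d-1}$.
- **Lipschitz continuity:** $\|\nabla f_t(x)\|\le L$ for all $x\in\mathbb R^d$.

We take $d\ge3$ and all ranks at least $1$, as is needed to define
$$h(r)=\sqrt{\frac rd+\sqrt{\frac{18\pi^3}{d-2}\log(2r)}} .$$

**Theorem 1 (Consistency).** *Let Assumption 1 hold, and let $\Delta x$ be uniform on $\mathbb S^{d-1}$. For every $\varepsilon>0$,*
$$\mathbb P\Big(\|f_t(x_t^{\mathcal W})-f_t(x_t)\|>\lambda L\big(\sqrt{r_t/d}+\varepsilon\big)\Big)\le e^{-d\varepsilon^2/2}.\tag{2}$$
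*Moreover, with probability at least $1-r_t^{-1}$,*
$$\|f_t(x_t^{\mathcal W})-f_t(x_t)\|\le\lambda L\,h(r_t).\tag{3}$$

Statement (3) is exactly Theorem 1 of [LZQ24]. Statement (2) can be considerably tighter. For $d=16384$ and $r_t=160$, we have $h(r_t)\approx0.67$. At the same confidence level, (2) gives the factor $\sqrt{r_t/d}+\sqrt{2\log(r_t)/d}\approx0.12$.

For detectability, we run one step of DDIM and then invert it. Define
$$\bar x_t^{\mathcal W}=\mathtt{DDIMInv}\big(\mathtt{DDIM}(x_t^{\mathcal W})\big),\qquad e_t=\mathtt{DDIMInv}\big(\mathtt{DDIM}(x_t)\big)-x_t .$$
The vector $e_t$ is the inversion error of the unmarked sample. It does not depend on the watermark.

**Theorem 2 (Detectability).** *Under the hypotheses of Theorem 1, with probability at least $1-r_t^{-1}-r_{t-1}^{-1}$,*
$$\|\bar x_t^{\mathcal W}-x_t^{\mathcal W}-e_t\|\le\lambda L\,h(\max\{r_{t-1},r_t\})\Big[-g(\alpha_t,\alpha_{t-1})+g(\alpha_{t-1},\alpha_t)\big(1-Lg(\alpha_t,\alpha_{t-1})\big)\Big].\tag{4}$$

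Theorem 2 of [LZQ24] is (4) without the term $e_t$. Its proof takes the inversion of $x_{t-1}$ to be $x_t$, which is the condition $e_t=0$. Under that condition the two statements coincide. Appendix C shows that, under Assumption 1 alone, the term cannot be deleted.

## 5 Comparison with Existing Proofs

The table lists what each route to (3) requires once its cited tools are counted.

| Route | Ingredients |
|---|---|
| Original proof [LZQ24] | Lévy's lemma with an explicit constant; two expectation lemmas; a Lipschitz estimate |
| Via Gaussian Chernoff bounds [DG03] | Gaussian model of the sphere; independence; the $\chi^2$ moment generating function; Markov's inequality; optimization of the exponent; an estimate of the resulting product |
| Via beta tails [Düm98, Eld16, MA17] | Identification of the beta law; a separately proved tail bound for that law |
| **This paper** | **One inclusion of sets; AM–GM** |

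The closest route is the second. Our inclusion replaces all of its steps but the last, and AM–GM supplies the last.

A variance bound would also be short, but it does not give the theorem. If $J_t$ is an orthogonal projection of rank $d/2$, then $\|J_t\Delta x\|^2$ has variance $1/(2d+4)$. Chebyshev's inequality then bounds the failure probability only by a quantity of order $1/\log d$, whereas (3) requires $2/d$.

## 6 Conclusion

The consistency of Shallow Diffuse follows from enclosing the bad watermark directions in a single ellipsoid. This proves the original theorem without any concentration tools, and gives a bound at every confidence level. Detectability then follows from a one-step identity, once the inversion error of the unmarked sample is accounted for.

## A Related Work

### A.1 Random Projections and Beta Tails

The squared length of a rank-$r$ projection of a uniform unit vector has the law $\mathrm{Beta}(r/2,(d-r)/2)$. Frankl and Maehara [FM88] estimated its tails to simplify the Johnson–Lindenstrauss lemma, and Dasgupta and Gupta [DG03] simplified the analysis further. Sub-Gaussian bounds for general beta laws are proved in [Eld16, MA17], and sharper tail bounds in [HD23].

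The relative volume of our ellipsoid is
$$\Big(\frac qp\Big)^{r/2}\Big(\frac{1-q}{1-p}\Big)^{(d-r)/2}.$$
This is precisely the upper-tail bound in [DG03, Lemma 2.2]. It is also a case of [Düm98, Proposition 2.1], as quoted in [HD23, equation (2)]. The agreement has a reason: the boundary of our ellipsoid is a level set of the optimally tilted Gaussian density in the Chernoff argument. Our AM–GM step is a geometric form of the classical comparison between relative entropy and Hellinger distance.

### A.2 Volume Arguments on the Sphere

The idea of bounding a spherical measure by enclosing its sector in a simple body comes from the cap estimate in [Bal97, Lecture 2] and [Tko12]. Yserentant [Yse20] also treats projection probabilities as volumes of sectors, and evaluates them through a beta-type integral. We have not seen the enclosing-ellipsoid proof in the literature, although its ingredients are old enough that it may be folklore. None of the results in this appendix is used below.

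## B Proofs in Section 4

### B.1 Proof of Theorem 1

Write $r=r_t$, $p=r/d$ and $q=(\sqrt p+\varepsilon)^2$. Choose orthonormal coordinates $z=(v,w)\in\mathbb R^r\times\mathbb R^{d-r}$ in which $\ker J_t=\{v=0\}$. For $\Delta x=(v,w)$, Assumption 1 gives
$$\|f_t(x_t^{\mathcal W})-f_t(x_t)\|=\lambda\|J_t\Delta x\|\le\lambda L\|v\|\le\lambda L.\tag{5}$$
If $q\ge1$, the event in (2) is empty, so assume $0<p<q<1$. By (5), the probability in (2) is at most $\operatorname{vol}K/\operatorname{vol}B$, where
$$K=\{z\in B:\ \|v\|^2\ge q\|z\|^2\}.$$

Every $z\in K$ satisfies
$$\frac pq\|v\|^2+\frac{1-p}{1-q}\|w\|^2=\|z\|^2-\frac{q-p}{q(1-q)}\big(\|v\|^2-q\|z\|^2\big)\le1 ,$$
where the equality follows by comparing the coefficients of $\|v\|^2$ and $\|w\|^2$. So $K$ lies in an ellipsoid with $r$ semi-axes of length $\sqrt{q/p}$ and $d-r$ semi-axes of length $\sqrt{(1-q)/(1-p)}$. The mean of these semi-axes is
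$$\sqrt{pq}+\sqrt{(1-p)(1-q)}\ \le\ \sqrt{pq}+1-\frac{p+q}2\ =\ 1-\frac{\varepsilon^2}2 .$$
By AM–GM, $\operatorname{vol}K/\operatorname{vol}B\le(1-\varepsilon^2/2)^d\le e^{-d\varepsilon^2/2}$. This proves (2).

It remains to insert the constants. If $h(r)\ge1$, then (3) always holds by (5). Otherwise take $\varepsilon=h(r)-\sqrt p>0$. Since $h(r)+\sqrt p\le2$, we have $\varepsilon\ge(h(r)^2-p)/2$, and hence
$$\frac{d\varepsilon^2}2\ge\frac d8\cdot\frac{18\pi^3}{d-2}\log(2r)\ge\log r .$$
By (2), the bound (3) fails with probability at most $1/r$. ∎

### B.2 Proof of Theorem 2

We follow the reduction to consistency in [LZQ24], but compose the two steps before linearizing. Since $a=\rho b$, equation (1) gives, for every $x$,
$$\mathtt{DDIMInv}\big(\mathtt{DDIM}(x)\big)-x=b\big[f_t(x)-f_{t-1}(\mathtt{DDIM}(x))\big].\tag{6}$$
Linearity at time $t$ gives $\mathtt{DDIM}(x_t^{\mathcal W})=x_{t-1}+\lambda(\rho I+aJ_t)\Delta x$. Subtract (6) at $x_t$ from (6) at $x_t^{\mathcal W}$, and use linearity at both times:
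$$\begin{aligned}
\bar x_t^{\mathcal W}-x_t^{\mathcal W}-e_t&=\lambda b\big[J_t-J_{t-1}(\rho I+aJ_t)\big]\Delta x\\
&=\lambda\big[b(I-aJ_{t-1})J_t\Delta x-aJ_{t-1}\Delta x\big].
\end{aligned}$$
Therefore
$$\|\bar x_t^{\mathcal W}-x_t^{\mathcal W}-e_t\|\le\lambda\big[a\|J_{t-1}\Delta x\|+b(1+aL)\|J_t\Delta x\|\big].$$

Both Jacobians are evaluated on the unmarked trajectory, so neither depends on $\Delta x$. Apply Theorem 1 at times $t-1$ and $t$. By a union bound, with probability at least $1-r_t^{-1}-r_{t-1}^{-1}$ we have $\|J_s\Delta x\|\le Lh(r_s)$ for both $s\in\{t-1,t\}$. The function $h$ is increasing, and $a+b(1+aL)$ is the bracket in (4). The claim follows. ∎

## C Auxiliary Results

The following example concerns only the form of Theorem 2. It is not used in Appendix B.

**Lemma 1.** *If $e_t$ is deleted from (4), the resulting statement does not follow from Assumption 1.*

*Proof.* Let $P$ be an orthogonal projection of rank $r\ge3$, and let $f_s(x)=\sqrt{\alpha_s}\,Px$ at every timestep $s$. This is the exact posterior mean for data with law $\mathcal N(0,P)$. It satisfies Assumption 1 with $L=1$ and $r_t=r_{t-1}=r$.

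On $\ker P$, the two maps in (1) multiply by $\rho$ and $\rho^{-1}$. On the range of $P$, both multiply by
$$\kappa=\sqrt{\alpha_t\alpha_{t-1}}+\sqrt{(1-\alpha_t)(1-\alpha_{t-1})},$$
and $0<\kappa<1$ because $\alpha_t\ne\alpha_{t-1}$. Hence, for every unit vector $\Delta x$,
$$\|\bar x_t^{\mathcal W}-x_t^{\mathcal W}\|=(1-\kappa^2)\|Px_t^{\mathcal W}\|\ge(1-\kappa^2)\big(\|Px_t\|-\lambda\big).$$
Fix $x_t$ with $Px_t\ne0$. As $\lambda\to0$, this lower bound has a positive limit, while the right side of (4) tends to zero. For small $\lambda$, the inequality without $e_t$ therefore fails for every $\Delta x$, although the asserted success probability is $1-2/r>0$. ∎
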